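# Forbidden Minors for Almost Global Convergence of Distance-based Formation Control with Virtual Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park *et al.* obtained almost global convergence for four agents in the plane by adding a virtual third coordinate. We ask how many virtual coordinates a general connected formation graph needs. We study a gradient law in which each agent has virtual coordinates and one scalar slack variable. We require that, for every target and almost every choice of gains, the lifted distance errors vanish from almost every initial state. For full-dimensional, universally rigid targets, this yields the desired physical shape.

For targets in the plane, one virtual coordinate per agent meets the requirement if and only if the graph has no $\mathcal K_5$, octahedron, Wagner graph or pentagonal prism minor, that is, has treewidth at most three. In every physical dimension $d\ge2$, the lifted dimension needed is at least a constant times a fixed power of the treewidth, and at most the larger of $d$ and the treewidth. We also show that in dimension $d\le3$ the standard gradient law converges almost globally, for all gains and almost all targets, exactly when the treewidth is at most $d$.

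## I. Introduction

In distance-based formation control, agents without a common reference frame try to attain prescribed distances along the edges of a graph. The gradient law of Krick *et al.* [1] does this locally, but it can have attractive incorrect equilibria. Global results are known for special graphs. They include simplices, whose incorrect equilibria are degenerate and hence unstable [2]. They also include triangulated Laman graphs in the plane, for a related class of potentials and under a generic nondegeneracy condition [3], [4].

Park *et al.* [5] controlled a planar $\mathcal K_4$ formation as a virtual tetrahedron with three vertices locked on the plane. They closed by raising the question of how many virtual coordinates larger formations need. Complete graphs were later lifted to simplices [6]. For complete graphs with equal gains, the dimension needed to remove incorrect minima was reduced in [7], [8], and Yan and Zhao [9] proved that one extra dimension is enough. Their theorem covers neither missing edges nor unequal gains. Results on low-rank semidefinite programming use the number of constraints [10] or rank-width [11]. Treewidth is known to bound the dimension in which a realization *exists* [12], [13], but existence does not imply that a gradient law finds one.

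In this paper, we treat arbitrary connected graphs with gains that are not tuned to the target. We lift the agents from $\mathbb R^d$ to $\mathbb R^K$ and give each one a slack variable. Let $\kappa_d(\mathcal G)$ be the least $K\ge d$ such that, for every target in $\mathbb R^d$ and almost every choice of gains, the resulting potential tends to zero from almost every initial state. Writing $\operatorname{tw}$ for treewidth, we prove the following.

- $\kappa_2(\mathcal G)\le3$ if and only if $\operatorname{tw}(\mathcal G)\le3$.
- For $d\ge2$, we have $c\operatorname{tw}(\mathcal G)^{1/10}\le\kappa_d(\mathcal G)\le\max\{d,\operatorname{tw}(\mathcal G)\}$ with an absolute constant $c>0$. For planar graphs the lower bound is linear.
- For $d\le3$, the unmodified law converges almost globally, for all gains and almost all targets, if and only if $\operatorname{tw}(\mathcal G)\le d$.

The upper bound holds for *every* target. This matters because the distances of a redundantly constrained physical target satisfy algebraic relations, so a theorem about generic distances says nothing about them. Without slack variables, the bound is false already at treewidth three.

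The answer also differs from the answer to the existence question. On the Wagner graph and the prism, distances realizable in any dimension are realizable in $\mathbb R^3$ [12]. Nevertheless, both graphs can trap the gradient law in $\mathbb R^3$, even with equal gains and a planar target.

Section II collects background. Section III introduces the control law and proves convergence. Section IV constructs the obstructions and completes the characterizations. Section V shows why slack variables are needed, and Section VI concludes.

## II. Background knowledge

We use the following notation:

- $\|x\|$ and $x\cdot y$: the Euclidean norm and inner product
- $\bar U$ and $\partial U$: the closure and boundary of a set $U$
- $Df$: the Jacobian of a map $f$

"Almost every" refers to Lebesgue measure. We identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}\subset\mathbb R^K$.

### A. Formation graph

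Let $\mathcal G=(\mathcal V,\mathcal E)$ be connected, with $N\ge d+1$ vertices and $m$ edges. For a realization $P=(P_1,\dots,P_N)$ in any dimension, let
$$f(P)=\big(\|P_i-P_j\|^2\big)_{ij\in\mathcal E}.$$
A *target* is a realization $p^*$ in $\mathbb R^d$, and $y^*=f(p^*)$. It is *universally rigid* if every $P$ with $f(P)=y^*$, in any dimension, is congruent to $p^*$.

A *flex* of $P$ is a vector in $\ker Df(P)$. It is *trivial* if it comes from a rigid motion. A *stress* of $P$ is a vector $\omega\in\mathbb R^m$ with $\sum_j\omega_{ij}(P_j-P_i)=0$ for all $i$.

A *$K$-tree* is built from a clique on $K+1$ vertices, called the first *bag*. One repeatedly joins a new vertex to $K$ vertices of an existing bag. These $K$ vertices form a *separator*, and together with the new vertex they form a child bag. We have $\operatorname{tw}(\mathcal G)\le K$ if and only if $N\le K$ or $\mathcal G$ is a spanning subgraph of a $K$-tree. We use two known facts.

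**(G1)** Treewidth at most $1$ is equivalent to having no $\mathcal K_3$ minor, and treewidth at most $2$ to having no $\mathcal K_4$ minor. Treewidth at most $3$ is equivalent to having none of the following minors [14]: $\mathcal K_5$, the octahedron $\mathcal K_{2,2,2}$, the pentagonal prism, and the Wagner graph (an 8-cycle with its four long diagonals).

**(G2)** If the largest square grid minor of $\mathcal G$ is $g\times g$, then $\operatorname{tw}(\mathcal G)=O(g^{10})$ [15]. If $\mathcal G$ is planar, then $\operatorname{tw}(\mathcal G)=O(g)$ [16].

### B. Gradient control

For gains $w_{ij}>0$ and $W=\operatorname{diag}(w)$, the standard law is
$$\dot P=-\nabla V(P),\qquad V(P)=\tfrac14\sum_{ij\in\mathcal E}w_{ij}\big(\|P_i-P_j\|^2-y^*_{ij}\big)^2. \tag{1}$$
With $\omega=W(f(P)-y^*)$, the Hessian of $V$ is the quadratic form
$$u\mapsto\omega\cdot f(u)+\tfrac12\|W^{1/2}Df(P)u\|^2. \tag{2}$$
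An equilibrium is *incorrect* if the potential is positive there.

Bounded trajectories of a polynomial gradient system converge to a point [17]. By the center-stable manifold theorem [18], the initial states whose limit has a negative Hessian eigenvalue form a null set.

A critical point is *Morse–Bott* if it lies on a manifold of critical points whose tangent space is the kernel of the Hessian. If the Hessian is also positive semidefinite, then the point is a local minimizer, and nearby trajectories converge exponentially to points of that manifold.

We use the standard facts on dimension, stratification and selection for semialgebraic sets [19].

## III. Formations locked on the physical space

### A. Equations of motion and modified control law

Fix $K\ge d$. Agent $i$ has a physical position $p_i\in\mathbb R^d$, virtual coordinates $z_i\in\mathbb R^{K-d}$ and a slack variable $s_i\in\mathbb R$. Put $P_i=(p_i,z_i)$. Following [5], we lock $d+1$ agents, so that $P$ lies in
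$$X=\{P: z_1=\dots=z_{d+1}=0\}.$$
Every realization in $\mathbb R^K$ is congruent to one in $X$ with $P_1=0$.

For each edge $ij$ with $i<j$, define
$$e_{ij}=\|P_i-P_j\|^2-y^*_{ij}-\delta_{ij}s_i,\qquad \omega_{ij}=\omega_{ji}=w_{ij}e_{ij}.$$
We write this as $e=f(P)-y^*-Bs$. The potential is
$$\bar V(P,s)=\tfrac14e^\top We+\tfrac14s^\top Ms,\qquad s^\top Ms=\sum_{ij\in\mathcal E}\gamma_{ij}(s_i-s_j)^2+\sum_i\mu_is_i^2 .$$
The gains are $\theta=(w,\gamma,\mu,\delta)\in\mathbb R^{3m+N}$, where $w,\gamma,\mu$ are positive and $\delta$ is arbitrary. The negative gradient of $\bar V$ on $X\times\mathbb R^N$ gives
$$
\begin{aligned}
\dot p_i&=\textstyle\sum_j\omega_{ij}(p_j-p_i),\\
\dot z_i&=\textstyle\sum_j\omega_{ij}(z_j-z_i)\qquad(i>d+1),\\
2\dot s_i&=\textstyle\sum_{j>i}\delta_{ij}\omega_{ij}+\sum_j\gamma_{ij}(s_j-s_i)-\mu_is_i ,
\end{aligned}\tag{3}
$$
where the sums run over the neighbors of $i$. The number $\kappa_d(\mathcal G)$ refers to this law.

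**Remark 1.** Each agent needs the desired distances and gains on its own edges, the relative positions of its neighbors in its own frame, and their values $z_j,s_j$. No agent needs the coordinates of the target.

### B. Stability analysis

Trajectories of (1) and (3) are bounded, because the potential decreases, $\mathcal G$ is connected, $\sum_ip_i$ is constant and $z_1=0$.

For $\omega\in\mathbb R^m$, let $S_\omega$ be the symmetric operator on $X$ with $u\cdot S_\omega u=\omega\cdot f(u)$, and let $\mathcal N_\omega=\ker S_\omega$. The equilibria of (3) are given by
$$P\in\mathcal N_\omega,\qquad Ms=B^\top\omega. \tag{4}$$
At an equilibrium $\omega\cdot f(P)=0$, and therefore
$$\omega\cdot y^*=-\omega^\top W^{-1}\omega-s^\top Ms=-4\bar V. \tag{5}$$
We treat (1) in $\mathbb R^d$ at the same time, by taking $K=d$ and omitting $s$.

The first two lemmas use genericity arguments in the spirit of [10], [20]. For $F\subset\mathcal E$, let
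$$\Lambda_F=\{(f(P)|_F,\omega|_F):\ \omega=0\text{ outside }F,\ P\in\mathcal N_\omega\}.$$
Let $\rho(\omega)$ be the maximal rank of the Jacobian of $f|_{\mathcal N_\omega}$. Let $\Lambda'\subset\Lambda_{\mathcal E}$ consist of the pairs obtained from a point $P$ at which this rank is below $\rho(\omega)$.

**Lemma 1.** $\dim\Lambda_F\le|F|$ and $\dim\Lambda'<m$.

*Proof.* The semialgebraic set $\Lambda_F$ contains a manifold of the same dimension on which $P$ can be chosen as a smooth function of the pair $(y,\omega)$. Along this manifold, $\omega\cdot\dot y=2\dot P\cdot S_\omega P=0$. Thus $\sum_{e\in F}\omega_e\,dy_e$ vanishes on it. So does its exterior derivative, which is the standard symplectic form of $\mathbb R^{2|F|}$. Hence the dimension is at most $|F|$.

The fiber of $\Lambda_{\mathcal E}$ over $\omega$ has dimension $\rho(\omega)$, so $\dim\{\omega:\rho(\omega)=r\}\le m-r$. Over this set, the fibers of $\Lambda'$ are images of sets on which the rank is below $r$. They are empty or have dimension below $r$. ∎

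**Lemma 2.** (a) For every $w$ and almost every $y^*\in\mathbb R^m$, all critical points of $V$ are Morse–Bott.

(b) For every $y^*$ and almost every $\theta$, all incorrect equilibria of (3) are Morse–Bott.

*Proof.* We prove (b) by discarding three null sets of gains.

*Step 1: all $s_i$ are nonzero.* At an incorrect equilibrium, $\omega\ne0$ by (5). Let $F$ and $I$ be the supports of $\omega$ and $s$, and suppose that $I\ne\mathcal V$.

If $I=\emptyset$, choose $ij\in F$ with $i<j$, and solve row $i$ of $Ms=B^\top\omega$ for $\delta_{ij}$. Otherwise choose an edge with $i\in I$ and $j\notin I$, and solve row $j$ for $\gamma_{ij}$. Next solve each row $k\in I$ for $\mu_k$. Finally solve $\omega=We$ for the gains $w$ on $F$.

This expresses $|F|+|I|+1$ gains as rational functions of the other gains, of $s|_I$, and of a point of $\Lambda_F$. By Lemma 1, such $\theta$ lie in a set of positive codimension. We discard these sets for all $F$ and $I$.

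*Step 2: $(f(P),\omega)\notin\Lambda'$.* Since all $s_i\ne0$, the quantities $f(P),\omega,s,w,\gamma$ determine $\delta$ and then $\mu$. Pairs in $\Lambda'$ therefore occur only for $\theta$ in a set of dimension less than $3m+N$, which we discard.

By the constant rank theorem, $\{P'\in\mathcal N_\omega:f(P')=f(P)\}\times\{s\}$ is now a manifold near $(P,s)$. It consists of equilibria by (4), and its tangent space is
$$\{(u,0):u\in\mathcal N_\omega,\ Df(P)u=0\}. \tag{6}$$

*Step 3: the kernel of the Hessian $H$ lies in (6).* Stratify the set of triples $(P,s,\theta)$ satisfying (4) into finitely many manifolds. By Sard's theorem, almost every $\theta$ is a regular value of all their projections. For such $\theta$, each derivative of $\nabla\bar V$ with respect to a gain lies in the range of $H$. Hence, for $(u,\sigma)\in\ker H$, the expression
$$2\nabla\bar V\cdot(u,\sigma)=\omega\cdot(Df(P)u-B\sigma)+s^\top M\sigma$$
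has zero derivative with respect to every gain.

Differentiating in $\mu_i$ gives $s_i\sigma_i=0$, so $\sigma=0$. Differentiating in $\delta$ then gives $Df(P)u=0$. Now $H(u,0)=0$ implies $S_\omega u=0$. This proves (b).

For (a), Step 2 is replaced by discarding the null set $\{y-W^{-1}\omega:(y,\omega)\in\Lambda'\}$ of values of $y^*$. In Step 3 we use $y^*$ as the parameter, and differentiation gives $WDf(P)u=0$ directly. ∎

The next lemma combines the folding of $K$-trees [12] with a higher-dimensional form of the partition used in [3]. We regard $x\in\mathbb R^N$ as a realization on a line.

**Lemma 3.** Let $\operatorname{tw}(\mathcal G)\le K$. Every realization in $\mathbb R^K$ can be moved continuously, with $f$ constant, to a realization $Q$ with the following property. For every $x\in\mathbb R^N$, there is a continuous curve of realizations $Q(t)$ in $\mathbb R^K$, defined for small $t$, with
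$$Q(0)=Q,\qquad f(Q(t))=f(Q)+t^2f(x). \tag{7}$$

*Proof.* If the points lie in a hyperplane with unit normal $n$, then $Q_i(t)=Q_i+tx_in$ satisfies (7). This settles $N\le K$. Otherwise we may assume that $\mathcal G$ is a $K$-tree.

Link a bag to its parent if their separator is affinely dependent, and call the resulting components *blocks*. Every bag in a block with several bags lies in a hyperplane. We now fold each such block into a single hyperplane.

Process the bags in order of creation. At the first bag of such a block, choose a hyperplane $\Pi$ containing it. At a later bag of that block, the separator lies in a $(K-2)$-dimensional affine subspace of $\Pi$. Rotate this bag and all its descendants about that subspace until the new vertex lies in $\Pi$. Every bag moves rigidly, and no earlier bag moves.

In the resulting realization $Q$, each block lies in a hyperplane or is one nondegenerate simplex. Each block separately has a curve satisfying (7). In the first case it is given by the formula above, and in the second by the implicit function theorem.

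The blocks are arranged in a tree, and adjacent blocks share $K$ affinely independent points. Their two curves give these points the same mutual distances. Hence a continuous family of isometries, starting at the identity, makes the child's curve agree with the parent's on these points. Gluing from the root outward gives $Q(t)$. ∎

**Lemma 4.** Let $\operatorname{tw}(\mathcal G)\le K$ and $y^*=f(p^*)$. If all incorrect equilibria are Morse–Bott, then the Hessian has a negative eigenvalue at each of them.

*Proof.* Suppose that the Hessian is positive semidefinite at an incorrect equilibrium $(P,s)$. Let $\mathcal F=\{P'\in X:f(P')=f(P)\}$. Let $\mathcal M$ consist of those $P'\in\mathcal F$ for which $(P',s)$ is a local minimizer. Then $P\in\mathcal M$.

The set $\mathcal M$ is open in $\mathcal F$, because $\bar V$ is constant on $\mathcal F\times\{s\}$. It is also closed. Indeed, a limit of these minimizers is an incorrect equilibrium with positive semidefinite Hessian, and it is Morse–Bott.

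Next, if $P'\in\mathcal M$ and $P''\in X$ are congruent, then $P''\in\mathcal M$. This is clear if $K=d$. For $K>d$, isometries of $\mathbb R^d$ and reflection of the last virtual coordinate preserve $X$ and $\bar V$. After applying them, we may assume that $P''=gP'$, where $g$ preserves orientation and fixes the affine hull of the locked points. Such isometries form a connected group, so $P'$ and $P''$ are joined by a path in $\mathcal F$.

Now follow the path from $P$ to $Q$ in Lemma 3, which may leave $X$. Each point of it is congruent to a member of exactly one of $\mathcal M$ and $\mathcal F\setminus\mathcal M$. Both sets are compact after fixing $P_1=0$, so both alternatives define closed sets of times. Therefore every congruent copy of $Q$ in $X$ belongs to $\mathcal M$.

Fix $x$, and take congruent copies of $Q(t)$ in $X$ with the first point at the origin. Along a sequence $t\to0$, they converge to a member of $\mathcal M$. By (7), their potentials are
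$$\bar V(P,s)+\tfrac12t^2\,\omega\cdot f(x)+O(t^4).$$
Local minimality gives $\omega\cdot f(x)\ge0$. Summing over the $d$ coordinates of $p^*$ gives $\omega\cdot y^*\ge0$, which contradicts (5). ∎

**Theorem 1.** Let $K\ge\max\{d,\operatorname{tw}(\mathcal G)\}$. For every target and almost every $\theta$, the solution of (3) converges to a zero of $\bar V$ from almost every initial state. If the target is universally rigid and $p_1^*,\dots,p_{d+1}^*$ are affinely independent, then this limit has $z=0$, $s=0$ and $p$ congruent to $p^*$.

*Proof.* The first claim follows from Lemmas 2(b) and 4 and Section II-B. At the limit, $s=0$ and $f(P)=y^*$. Under the additional hypotheses, $P$ is congruent to $p^*$. It therefore lies in the affine hull of the locked points, which is $\mathbb R^d$. ∎

**Theorem 2.** Let $\operatorname{tw}(\mathcal G)\le d$. For every $w$ and almost every target, the solution of (1) in $\mathbb R^d$ converges exponentially to a zero of $V$ from almost every initial state.

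*Proof.* The vertices can be ordered so that each has at most $d$ earlier neighbors. Hence $Df$ has rank $m$ at every realization in general position, and preimages of null sets under $f$ are null. Lemma 2(a) thus applies to $f(p^*)$ for almost every $p^*$. Lemma 4 and Section II-B finish the proof. ∎

## IV. Formations with attractive incorrect equilibria

### A. Traps and minors

A connected graph has a *$(d,K)$-trap* if there are a target in $\mathbb R^d$, gains $w$, and an open set $U$ of realizations in $\mathbb R^K$ such that
$$0<\min_{\bar U}V<\min_{\partial U}V. \tag{8}$$
We require $U$ to be invariant under isometries and bounded modulo translations.

**Lemma 5.** If $\mathcal G$ has a $(d,K)$-trap, then there is a nonempty open set of targets and gains for which $\bar V\not\to0$ under (3) from a nonempty open set of initial states. If $K=d$, the same holds for (1).

*Proof.* The inequalities (8) survive small changes of the target and gains. A trajectory that starts in $U$ with $V<\min_{\partial U}V$ cannot leave $U$. For (3), take $\delta=0$ and $r$ large. Since $U\cap X$ contains a congruent copy of each member of $U$, the function $\bar V$ satisfies (8) on $(U\cap X)\times\{\|s\|<r\}$. The same argument applies. ∎

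In this situation the limiting *physical* distances are also wrong, since $\omega\cdot f(p)=0$ at an equilibrium, whereas $\omega\cdot y^*<0$ by (5).

**Lemma 6.** If a connected minor $\mathcal H$ of $\mathcal G$ has a $(d,K)$-trap, then so does $\mathcal G$.

*Proof.* Partition $\mathcal V$ into connected sets representing the vertices of $\mathcal H$. Choose a root and a spanning tree in each set. Give every vertex the target position of its set. For each edge of $\mathcal H$, give its gain to one representative edge of $\mathcal G$.

Let $m_0<m_1$ be the minima in (8) for $\mathcal H$, and fix $0<\epsilon<\min\{m_0,(m_1-m_0)/2\}$. Let $U'$ consist of the realizations whose roots form a member of $U$ and whose other vertices are at distance less than $\eta$ from their roots.

For small $\eta$, the potential of the representative edges differs on $\bar U'$ by less than $\epsilon$ from the potential of $\mathcal H$ at the roots. Thus $V>0$ on $\bar U'$, and $V>m_1-\epsilon$ where the roots lie in $\partial U$. Large gains on the tree edges give $V>m_1$ on the rest of $\partial U'$. Small gains on all remaining edges give $V<m_0+\epsilon$ when every vertex is at its root and the roots form a minimizer in $U$. ∎

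**Lemma 7.** Fix a target in $\mathbb R^d$. Split the edges into a connected spanning set of *stiff* edges and a set of *soft* edges, with unit-gain potentials $V_0$ and $V_1$ in $\mathbb R^K$. Let $C\subset V_0^{-1}(0)$ be nonempty, closed and invariant under isometries. Suppose that $V_1=c>0$ on $C$, and that $V_1>c$ at all other points of $V_0^{-1}(0)$ near $C$. Then there is a $(d,K)$-trap.

*Proof.* Let $U$ be a small metric neighborhood of $C$, with $V_1>0$ on $\bar U$. The set $\{P\in\partial U:V_1\le c\}$ is compact modulo translations and misses $V_0^{-1}(0)$. Hence $V_0+\epsilon V_1>\epsilon c$ on $\partial U$ for small $\epsilon>0$, while equality holds on $C$. ∎

### B. The forbidden minors

**Lemma 8.** $\mathcal K_{d+2}$ has a $(d,d)$-trap. Both $\mathcal K_5$ and the octahedron have $(2,3)$-traps.

*Proof.* For $\mathcal K_{d+2}$, take a target in general position and one soft edge. When $V_0=0$, the ends of that edge are determined up to reflection in the hyperplane of the other vertices. Its length therefore takes exactly two values. Apply Lemma 7 to the realizations with the wrong value.

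For $\mathcal K_5$, use vertices $0,\dots,4$. The target is a unit equilateral triangle with $p_1^*=p_3^*$ and $p_2^*=p_4^*$. The soft edges are $13$ and $24$, and we denote their squared lengths by $a$ and $b$.

Suppose that $V_0=0$, $P_0=0$ and $a,b>0$. The vectors $P_1-P_3$ and $P_2-P_4$ are orthogonal to each other and to both $P_1+P_3$ and $P_2+P_4$. In $\mathbb R^3$ the last two vectors are therefore parallel. Their inner product is $2$, so $(4-a)(4-b)=4$. It follows that
$$4V_1=a^2+b^2=8+(a+b-4)^2 .$$
The minimum is attained only at $a=b=2$, which is the square pyramid. Lemma 7 applies.

To obtain the octahedron, delete the edges $13$ and $04$, and add a vertex $5$ adjacent to $0,1,3,4$. Put $p_5^*=2p_0^*-p_1^*$, and let $35$ and $24$ be soft. With $P_0=0$, the stiff edges force $P_5=-P_1$ and $\|P_4\|=1$. The error on $35$ is then $-\|P_1-P_3\|^2$. This reduces the problem to the preceding one. ∎

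The two remaining graphs have no triangles, so we use prestress stability [21] instead.

**Lemma 9.** Let $p$ affinely span $\mathbb R^3$ and have a stress $\omega$ with $\omega\cdot f(u)>0$ for every nontrivial flex $u$. Let $q$ be a planar realization with $f(q)=f(p)$, and suppose that $\omega$ is not a stress of $q$. Then there is a $(2,3)$-trap with unit gains.

*Proof.* Put $\Phi(y)=\omega\cdot(y-f(p))+L\|y-f(p)\|^2$. The function $\Phi\circ f$ is critical at $p$, with Hessian $2\omega\cdot f(u)+2L\|Df(p)u\|^2$. For large $L$, this form is positive definite on a complement of the trivial flexes. Hence the congruence class of $p$ has an invariant neighborhood $U$, bounded modulo translations, with $\Phi\circ f\ge0$ on $\bar U$ and $\Phi\circ f>0$ on $\partial U$.

Choose a planar $v$ with $\omega\cdot Df(q)v<0$, and take the target $q+\tau v$. For small $\tau>0$ we have $\Phi(y^*)<0$, so $V>0$ on $\bar U$. As $\tau\to0$, the value $V(p)$ tends to zero. The minimum of $V$ on $\partial U$ has a positive limit, because $f\ne f(p)$ there. ∎

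**Lemma 10.** The Wagner graph and the pentagonal prism have $(2,3)$-traps with unit gains.

*Proof.* For each graph we give a realization $p$ spanning $\mathbb R^3$ and a nowhere zero stress $\omega$. The three edges at each vertex $i$ will be pairwise nonparallel, with a common normal $n_i$. We first reduce the hypotheses of Lemma 9 to two checks.

A stress that vanishes on one edge vanishes on the adjacent edges, and hence everywhere. So $Df(p)$ has rank $m-1$. The space of flexes modulo trivial ones has dimension $3N-5-m$, which is $7$ for the Wagner graph and $10$ for the prism. The form $\omega\cdot f$ is well defined on this quotient. The vectors $u_i=t_in_i$ are flexes, and $\omega\cdot f(u)=t^\top Tt$, where
$$T_{ii}=\|n_i\|^2\sum_j\omega_{ij},\qquad T_{ij}=-\omega_{ij}\,n_i\cdot n_j .$$
Positivity on nontrivial flexes follows if $T$ has $7$, respectively $10$, positive eigenvalues.

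Given this positivity, *any* planar $q$ with $f(q)=f(p)$ will do. Both graphs are closed ladders, so a scalar solution of $\sum_j\omega_{ij}(x_j-x_i)=0$ is determined by its four values on two consecutive rungs. Every solution is therefore an affine function of $p$. If $\omega$ were a stress of $q$, we would have $q_i=Ap_i+c$ with $A$ of size $2\times3$. Then $u_i=(A^\top A-I)p_i$ would be a nontrivial flex with $\omega\cdot f(u)=0$, a contradiction.

It remains to check $T$ and to find $q$.

*The Wagner graph.* The vertices are $i\in\mathbb Z_8$, and the edges are $\{i,i+1\}$ and $\{i,i+4\}$. Take $\alpha,\beta\in\mathbb R^2$ with $\|\alpha\|=2$, $\|\beta\|=3$, $\alpha\cdot\beta=1$ and $\det(\alpha,\beta)=\sqrt{35}$. For $\lambda\in[6,7]$, define $p_i=(h_i,\zeta_i)$ and $\omega$ by the table below. Set $h_{i+4}=-h_i$ and $\zeta_{i+4}=\zeta_i$, and let $\omega$ be invariant under $i\mapsto i+4$.

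| $i$ | $h_i$ | $\zeta_i$ | $\omega_{i,i+1}$ | $h_i\cdot h_{i+1}$ | $\omega_{i,i+4}$ | $h_i\cdot h_{i+4}$ |
|---|---|---|---|---|---|---|
| 0 | $3\alpha$ | $3\lambda$ | 12 | 6 | −8 | −36 |
| 1 | $2\beta$ | $2\lambda$ | 6 | −12 | −9 | −36 |
| 2 | $-6\alpha$ | 0 | −2 | −36 | −2 | −144 |
| 3 | $6\beta$ | $6\lambda$ | 4 | −18 | −1 | −324 |

Substitution shows that $\omega$ is a stress and that the normals are $n_i=(Jh_i,\nu)$. Here $J$ is the counterclockwise quarter turn and $\nu=6\sqrt{35}/\lambda$. Since $n_i$ is an affine function of $p_i$, we have $\sum_j\omega_{ij}(n_i-n_j)=0$. Therefore
$$t^\top Tt=\sum_{ij\in\mathcal E}\omega_{ij}(\nu^2+h_i\cdot h_j)(t_i-t_j)^2 .$$
As $18<\nu^2<36$, every coefficient is positive. So $T$ has seven positive eigenvalues.

For the planar realization, put $q_i=(r_i,\xi_i)$ and $q_{i+4}=(-r_i,\xi_i)$, with $(r_0,\dots,r_3)=(6,6,12,-18)$. The diagonals have the correct lengths. The cycle edges have the correct lengths if the four cyclic differences of $\xi_0,\dots,\xi_3$ are
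$$-\sqrt{\lambda^2+60},\quad 2\sqrt{\lambda^2+42},\quad -6\sqrt{\lambda^2-10},\quad 3\sqrt{\lambda^2+28}.$$
Their sum exceeds $1$ at $\lambda=6$ and is below $-2$ at $\lambda=7$. We choose $\lambda$ at which it vanishes.

*The prism.* The edges are $a_ja_{j+1}$, $b_jb_{j+1}$ and $a_jb_j$ for $j\in\mathbb Z_5$. The data for indices $4$ and $3$ are obtained from those for $1$ and $2$ by the half turn $(x,y,z)\mapsto(-x,-y,z)$.

| vertex | position | $n_i$ | $T_{ii}$ | $\tau_i$ | $\sum_{j\ne i}\lvert T_{ij}\rvert\tau_j$ |
|---|---|---|---|---|---|
| $a_0$ | (0, 0, 0) | (1, 0, 0) | 4 | 7 | 24 |
| $a_1$ | (0, −15, 15) | (0, 1, 1) | 8 | 6 | 40 |
| $a_2$ | (30, −30, 30) | (1, 1, −1) | 3 | 141 | 421 |
| $b_0$ | (0, 0, 10) | (2, 1, 0) | 360 | 1 | 348 |
| $b_1$ | (6, −12, 12) | (1, 1, 3) | 550 | 1 | 530 |
| $b_2$ | (30, −45, 15) | (3, 2, −2) | 136 | 20 | 2704 |

| edge | $a_0a_1$ | $a_1a_2$ | $a_2a_3$ | $b_0b_1$ | $b_1b_2$ | $b_2b_3$ | $a_0b_0$ | $a_1b_1$ | $a_2b_2$ |
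|---|---|---|---|---|---|---|---|---|---|
| $\omega_{ij}$ | −4 | −2 | 1 | 30 | 10 | −4 | 12 | 10 | 2 |
| $\lvert T_{ij}\rvert$ | 0 | 0 | 1 | 90 | 10 | 36 | 24 | 40 | 14 |
| $f_{ij}(p)$ | 450 | 1350 | 7200 | 184 | 1674 | 11700 | 100 | 54 | 450 |

Substitution verifies the stress and the normals. In every row of the first table, $T_{ii}\tau_i$ exceeds the last entry. Thus $\operatorname{diag}(\tau)\,T\operatorname{diag}(\tau)$ is strictly diagonally dominant with positive diagonal, and $T$ is positive definite.

We seek a planar realization symmetric about the vertical axis. For $t\in[0,3]$, put
$$a_0=(0,0),\qquad b_0=(0,10),\qquad b_1=\big(\sqrt{184-t^2},\,10+t\big).$$
Place the next three points at their required distances, as follows:

- $b_2$ on the line $x=\sqrt{2925}$, higher than $b_1$, using the edge $b_1b_2$;
- $a_2$ on the line $x=\sqrt{1800}$, lower than $b_2$, using the edge $a_2b_2$;
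- $a_1$ to the left of the ray from $a_0$ through $b_1$, using the edges $a_0a_1$ and $a_1b_1$.

These points exist and depend continuously on $t$, since $\sqrt{2925}-\sqrt{175}<\sqrt{1674}$ and $284\le\|b_1\|^2\le344$. After reflection, all lengths are correct except possibly those of $a_1a_2$ and its mirror image. To two decimals, the points $a_1,a_2$ are
$$(12.35,17.25),\ (42.43,-2.05)\ \text{ at }t=0,\qquad (9.17,19.13),\ (42.43,-2.51)\ \text{ at }t=3 .$$
So $\|a_1-a_2\|^2$ passes from below $1300$ to above $1500$, and it equals $1350$ for some $t$. ∎

### C. Grid minors

**Lemma 11.** There is an absolute constant $C_0$ such that, for every $K\ge2$, the $C_0K\times C_0K$ grid has a $(2,K)$-trap.

*Proof.* A triangle whose lengths give equality in the triangle inequality forces one vertex to divide the opposite edge in a fixed ratio, in every dimension. We call it a *bar*.

*Step 1: a linkage on $n=3K+2$ vertices.* Take vertices $o_+,o_-$ and $x_a,u_a,v_a$ for $1\le a\le K$. Use edges and bars to impose
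$$\|x_a-o_\pm\|=1,\quad u_a=\tfrac12(o_++x_a),\quad v_a=\tfrac13(o_-+2x_a),\quad \|u_a-v_b\|=\tfrac56\ \ (a<b).$$
Translate so that $o_\pm=\pm x_0$. The first condition says that $x_a\cdot x_0=0$ and $\|x_0\|^2+\|x_a\|^2=1$. Consequently
$$\|u_a-v_b\|^2=\big\|\tfrac56x_0+\tfrac12x_a-\tfrac23x_b\big\|^2=\tfrac{25}{36}-\tfrac23\,x_a\cdot x_b .$$
So $x_0,\dots,x_K$ are pairwise orthogonal, and in $\mathbb R^K$ one of them is zero. Hence $\|o_+-o_-\|$ is $0$ or $2$. The value $0$ occurs with $x_1,\dots,x_K$ orthonormal. The value $2$ occurs in a collinear realization.

*Step 2: a planar midpoint linkage.* We use the classical pantograph with a braced parallelogram, as in [22]. Its terminals are $a,\ell,b$. Take bars $ca$ and $cb$ of length $4$, with midpoints $a'$ and $b'$. Take bars $ca'$ and $b'\ell$ of length $2$, with midpoints $g$ and $g'$. Add edges $gg'$ and $a'\ell$ of length $2$.

The vectors $b'-c$ and $\ell-a'$ have the same length as their average $g'-g$, so they are equal. This forces $\ell=(a+b)/2$. Conversely, any $a,b$ with $\|a-b\|\le8$ extend to a realization in any plane containing them. The graph can be drawn without crossings in a disk with $a,\ell,b$ on the boundary: draw the quadrilateral $ca'\ell b'$ with $gg'$ inside, and draw the long edge of each bar outside.

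*Step 3: removing crossings.* We adapt the three-gate crossover of planar circuits. Take a square cell with terminals $\mathsf W,\mathsf N,\mathsf E,\mathsf S$ on its sides and a central vertex $\ell$. In three quadrants, place midpoint linkages imposing
$$2\ell=\mathsf W+\mathsf N=\mathsf N+\mathsf E=\mathsf E+\mathsf S .$$
They force $\mathsf W=\mathsf E$ and $\mathsf N=\mathsf S$. The fourth quadrant has room for an edge $\mathsf{WS}$.

Form an $n\times n$ array of cells, with adjacent cells sharing a terminal. Each row and each column then carries one point. In cell $(i,i)$, add $\mathsf{WS}$ with length $0$. For each edge $ij$ of Step 1, with $i<j$, add $\mathsf{WS}$ in cell $(i,j)$ with the length of $ij$. All these edges are stiff. Add one soft edge in the same way for the pair $o_+o_-$.

The collinear realization of Step 1 extends to a planar target in which the soft edge has length $2$. In $\mathbb R^K$, the stiff edges allow exactly the lengths $0$ and $2$ for it. Lemma 7 gives a $(2,K)$-trap.

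Each cell is a subgraph of one fixed plane graph. Thickening its drawing represents it as a minor of a grid of fixed size, with the terminals at the midpoints of the sides. The array is therefore a minor of a grid of side $O(n)$, and Lemma 6 finishes the proof. ∎

### D. Characterization of the graphs

**Theorem 3.** Let $\mathcal G$ be connected, with $N\ge d+1$, and consider the law (3).

(a) For targets in the plane, $\kappa_2(\mathcal G)\le3$ if and only if $\mathcal G$ has no $\mathcal K_5$, octahedron, Wagner graph or pentagonal prism minor.

(b) There is an absolute constant $c>0$ such that, for all $d\ge2$,
$$c\operatorname{tw}(\mathcal G)^{1/10}\le\kappa_d(\mathcal G)\le\max\{d,\operatorname{tw}(\mathcal G)\}.$$
If $\mathcal G$ is planar, then also $\kappa_d(\mathcal G)\ge c\operatorname{tw}(\mathcal G)$.

*Proof.* The upper bounds follow from Theorem 1 and (G1). If $\mathcal G$ has one of the four minors, it also has a $\mathcal K_4$ minor. Lemmas 6, 8 and 10 give a $(2,2)$-trap and a $(2,3)$-trap. Lemma 5 then excludes $K=2$ and $K=3$.

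A $(2,K)$-trap is a $(d,K)$-trap whenever $2\le d\le K$. By Lemmas 5, 6 and 11, $\mathcal G$ has no grid minor of side $C_0\kappa_d(\mathcal G)$. Now apply (G2). ∎

**Theorem 4.** Let $d\in\{1,2,3\}$, and let $\mathcal G$ be connected, with $N\ge d+1$. The following are equivalent.

1. For every $w$ and almost every target, the law (1) in $\mathbb R^d$ attains the desired distances from almost every initial state.
2. $\operatorname{tw}(\mathcal G)\le d$.

Among graphs that are generically rigid in $\mathbb R^d$, these are exactly the $d$-trees.

*Proof.* Theorem 2 shows that 2 implies 1. If $\operatorname{tw}(\mathcal G)>d$, then (G1) and Lemmas 6, 8 and 10 give a $(d,d)$-trap, so 1 fails by Lemma 5. Finally, a generically rigid graph has at least $dN-d(d+1)/2$ edges, which is the number of edges of a $d$-tree. ∎

## V. Example

We show that Theorem 1 fails without slack variables. For every $K\ge3$, we give a 3-tree and a universally rigid planar target for which (3), with $w_{ij}=1$ and $\delta=0$, fails from an open set of initial states.

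Take $N=K+3$. The locked agents $1,2,3$ form a triangle, and every other agent is joined to all three. For large $R$, put $r_j=jR$ and
$$p_1^*=(-3,3),\quad p_2^*=(0,0),\quad p_3^*=(3,3),\quad p_{3+j}^*=(r_j,\tfrac43)\quad(1\le j\le K).$$
Each further point is fixed in the plane of the triangle by its three distances, so the target is universally rigid.

Let $n_0$ be the first coordinate vector, and let $n_1,\dots,n_K$ be affinely independent unit vectors orthogonal to it. Put
$$P_2=0,\qquad P_3=-P_1=\sqrt{10}\,n_0,\qquad P_{3+j}=\frac{3r_j}{\sqrt{10}}\,n_0+\sqrt{\frac{r_j^2}{10}+\frac{16}9}\;n_j .$$
The only nonzero errors are $e_{12}=e_{23}=-8$ and $e_{13}=4$. Hence $P$ is an incorrect equilibrium, and $\omega\cdot f(u)=-4\|u_1-2u_2+u_3\|^2$.

For $k>3$, every realization satisfies
$$f_{k1}-2f_{k2}+f_{k3}-f_{12}-f_{23}=-2(P_k-P_2)\cdot(P_1-2P_2+P_3).$$
Differentiate this identity at $P$. Since the vectors $P_{3+j}/R$ converge to a basis of $\mathbb R^K$, we obtain
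$$\|u_1-2u_2+u_3\|\le O(1/R)\,\|Df(P)u\|.$$
For large $R$, the Hessian (2) is therefore positive semidefinite, with kernel $\ker Df(P)$.

Within $X$, this kernel is the tangent space of a manifold of equilibria. The manifold is obtained by moving the straight triple rigidly in the plane and rotating each other agent about its line. So $P$ is a Morse–Bott minimizer, and all nearby trajectories converge to incorrect equilibria.

In contrast, Theorem 1 shows that for almost every $\theta$ the same target is reached almost globally with $K=3$, whatever the number of agents.

## VI. Conclusion

We determined the graphs on which one virtual coordinate and one slack variable per agent remove the lifted distance errors almost globally, for all planar targets and almost all gains. We also determined the graphs on which the standard law converges almost globally in dimensions up to three, for all gains and almost all targets. For fixed $d\ge2$, a class of graphs needs a bounded number of virtual coordinates in (3) exactly when its treewidth is bounded.

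The lower bounds concern untuned gains, and their targets need not be universally rigid. Special gains can do better, as [9] shows for complete graphs. Theorem 1 gives no convergence rate. The forbidden minors for lifted dimension four and the best exponent in Theorem 3(b) are not determined here.
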